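\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\bf Testing Equality of Mean Functions with Many Populations\\ and Proportionally Many Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Wood and Yang (2025) compare the mean functions of $k$ populations with unequal covariances by applying the Welch--James statistic to $p$ basis scores. Their central limit theorem requires fixed $k$, independent components, and an eigenvalue condition that forces $p=o(n^{1/6})$. We prove a central limit theorem for the same statistic, with an explicit data-based centring and scale, in which $p$ may be any fixed fraction below one of the smallest group size $m$, and $k$ may diverge. The covariances are arbitrary, and the scores may be skewed and dependent. The only distributional requirement is $K\sqrt{pk}=o(m)$, where $K$ bounds the variances of quadratic forms in the standardized scores. This requirement cannot be relaxed to $O(m)$. Local alternatives are covered with an explicit noncentrality. For comparable group sizes, the original normalization is valid if and only if $kp^3=o(m^2)$. For fixed $k$, the groupwise bootstrap is valid up to $p=o(m^{4/5})$ under an eighth moment condition.
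\end{abstract}

\noindent{\it Keywords:} Behrens--Fisher problem; Bootstrap; Functional data; Hat matrix; Welch--James statistic.

\section{Introduction}

\subsection{Statement of the problem}
Suppose that independent samples of curves, of sizes $n_1,\dots,n_k$, are drawn from $k$ populations, and that we wish to know whether the mean functions agree. The covariance operators may differ and the curves need not be Gaussian. Xu, Wood and Yang (2025), henceforth XWY, reduce each curve to $p$ scores and compute the statistic $T$ of Welch (1951) and James (1954), which they denote by $T_{\rm FLRT}$. Throughout, we write
\[
n=\sum_j n_j,\qquad m=\min_j n_j,\qquad q=p(k-1).
\]
The main theorem of XWY states that $(T-q)/\sqrt{2q}$ is asymptotically standard normal under the null hypothesis, and it identifies the shift under local alternatives. We ask how large $p$ and $k$ can be in that statement, and what replaces it when they are larger.

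\subsection{Basis representations and the number of scores}
A test based on $p$ scores cannot see differences outside the span of the first $p$ basis functions, so the permitted range of $p$ matters. XWY take $k$ fixed and the $n_j$ proportional to $n$. They assume that the standardized scores have independent entries and that
\begin{equation}\label{xwy}
p\,\max_j\lambda_{\min}(\Sigma_j)^{-2}=o(\sqrt n),
\end{equation}
where $\Sigma_j$ is the covariance matrix of the scores in group $j$. A covariance operator has finite trace, so $\lambda_{\min}(\Sigma_j)=O(1/p)$, and \eqref{xwy} forces $p=o(n^{1/6})$. For Brownian motion it forces $p=o(n^{1/10})$, and for exponentially decaying eigenvalues $p=O(\log n)$. We show that no eigenvalue condition is needed and that $p$ can be of order $n$.

\subsection{Literature review}
Tests for functional means include those of Fan and Lin (1998) and Cuevas, Febrero and Fraiman (2004); XWY give further references. For $p=1$ and $k\to\infty$, Akritas and Papadatos (2004) found that the weighted statistic can be approximated only if the group sizes grow fast enough relative to $k$.

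For dimension proportional to sample size, the closest results concern a single covariance matrix. Bai and Saranadasa (1996) treated Hotelling's statistic for Gaussian samples. Pan and Zhou (2011) proved its asymptotic normality for one sample with i.i.d.\ entries and four moments. Li, Pan and Zhou (2026) reached the sharp tail condition in that model, through a representation by a random projection. Their theorem allows infinite fourth moments and is not contained in ours. Bai, Choi and Fujikoshi (2018) treated non-Gaussian MANOVA with a common covariance. Boot and Ligtenberg (2023) studied the sum of the entries of a hat matrix under sign invariance of the observations. Our Lemma~\ref{lem:clt} is a weighted counterpart of these one-sample results that needs neither independent entries nor symmetry.

With unequal covariances, high-dimensional tests usually drop or regularize the inverse covariance matrix; see Chen and Qin (2010), Hu, Bai, Wang and Wang (2017) and Wang (2026). The bootstrap for quadratic forms of growing dimension was studied by Pouzo (2015), and for $T$ by XWY under \eqref{xwy}. We know of no earlier limit theorem for the Welch--James statistic with non-Gaussian data, arbitrary covariances and proportional dimension, even for $k=2$.

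\subsection{Our contributions}
\begin{enumerate}[label=(\textbf{C\arabic*})]
\item \textbf{A pivotal limit for large $p$ and $k$.} Theorem~\ref{thm:main} gives a normal limit for $T$ under the null hypothesis and local alternatives. With independent components and bounded fourth moments, it holds whenever $q\to\infty$, $\limsup p/m<1$ and $kp=o(m^2)$. It also covers dependent components and unbalanced groups.
\item \textbf{Sharp thresholds.} For comparable group sizes, the conclusion of XWY holds exactly when $kp^3=o(m^2)$ (Corollary~\ref{cor:sharp}). The growth condition of Theorem~\ref{thm:main} cannot be weakened from $o$ to $O$ (Proposition~\ref{prop:sharp}).
\item \textbf{The bootstrap goes further than the uncorrected normal limit.} For fixed $k$ it is valid when $p=o(m^{4/5})$ (Theorem~\ref{thm:boot}). This includes a range where the size of the uncorrected test tends to one.
\end{enumerate}

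\subsection{Structure of the article}
Section~2 states the results and Section~3 explains how to compute the test. Section~4 derives the theorems from four lemmas, and Section~5 discusses limitations. The lemmas are proved in the Supplementary Materials, which follow the references.

\section{Hypothesis test for $k$ samples}

\subsection{Preliminaries}
Let $X_{ji}$, $1\le j\le k$, $1\le i\le n_j$, be independent random elements of $L^2[0,1]$, identically distributed within groups, with $k\ge2$. Let $y_{ji}\in\R^p$ hold the first $p$ coefficients of $X_{ji}$ in a given orthonormal basis. Denote its mean by $\mu_j$ and its covariance matrix, assumed nonsingular, by $\Sigma_j$. Equality of the mean functions implies $H_0:\mu_1=\dots=\mu_k$. Put
\[
z_{ji}=\Sigma_j^{-1/2}(y_{ji}-\mu_j),\qquad
\bar y_j=\frac1{n_j}\sum_i y_{ji},\qquad
\hat\Sigma_j=\frac1{n_j}\sum_i(y_{ji}-\bar y_j)(y_{ji}-\bar y_j)^\top .
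\]
All quantities, including the populations, may depend on $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Our assumptions involve a number $K=K_n\ge1$.
\begin{description}
\item[(A1)] $\Var(z_{j1}^\top Mz_{j1})\le K\|M\|_F^2$ for every $j$ and every symmetric matrix $M$.
\item[(A2)] $q\to\infty$, $\ \limsup p/m<1$, and $\ \delta:=K\sqrt q/m\to0$.
\end{description}
Conditions like (A1) are familiar in random matrix theory; see Bai and Zhou (2008). Two cases are of particular interest.

\emph{Independent factors.} Suppose that each centred curve is a linear combination, possibly infinite, of independent standardized variables $\xi_r$ with $\E\xi_r^4\le\kappa$. Then $z_{j1}=\Gamma\xi$ with $\Gamma\Gamma^\top=I$. For $N=\Gamma^\top M\Gamma$ we have $\|N\|_F=\|M\|_F$ and $\Var(\xi^\top N\xi)=2\|N\|_F^2+\sum_r(\E\xi_r^4-3)N_{rr}^2$. So (A1) holds with $K=\max(2,\kappa-1)$, for every basis. This includes the model of XWY, whose proof takes the fourth moments to be constant.

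\emph{Bounded kurtosis.} Suppose only that $\E(a^\top z_{j1})^4\le\kappa|a|^4$ for all $a$. Diagonalizing $M$ and using Minkowski's inequality gives (A1) with $K=\kappa p$.

\subsection{The test statistic and its limit}
The statistic is
\[
T=\min_{\mu\in\R^p}\sum_{j=1}^k n_j(\bar y_j-\mu)^\top\hat\Sigma_j^{-1}(\bar y_j-\mu).
\]
Statistics are defined arbitrarily when some $\hat\Sigma_j$ is singular; this event will have vanishing probability. Let $Q$ be the $kp\times kp$ orthogonal projection of rank $q$ with blocks
\[
Q_{jl}=1\{j=l\}I_p-\sqrt{n_jn_l}\;\Sigma_j^{-1/2}\Big(\sum_{r}n_r\Sigma_r^{-1}\Big)^{-1}\Sigma_l^{-1/2},
\]
and let $\hat Q$ be the same matrix computed from the $\hat\Sigma_j$. The average leverage of group $j$ and its inflation factor are
\[
h_j=\frac{\tr\hat Q_{jj}}{n_j}\in[0,p/n_j],\qquad \hat c_j=\frac1{1-h_j}.
\]
We replace the centring $q$ and the variance $2q$ by
\begin{equation}\label{centre}
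\hat q=\sum_j\frac{n_jh_j}{1-h_j},\qquad
\hat\sigma^2=2\sum_{j,l}\frac{\|\hat Q_{jl}\|_F^2-1\{j=l\}n_jh_j^2}{(1-h_j)^2(1-h_l)^2}.
\end{equation}
For positive weights $t=(t_1,\dots,t_k)$, let
\[
\lambda(t)=\min_\mu\sum_jt_jn_j(\mu_j-\mu)^\top\Sigma_j^{-1}(\mu_j-\mu),\qquad
\lambda=\lambda(1,\dots,1),\qquad\hat\lambda=\lambda(\hat c).
\]
Thus $\lambda$ is the noncentrality $v^\top Qv$ of XWY. The numerators in $\hat\sigma^2$ are nonnegative, their sum over $l$ is $n_jh_j(1-h_j)$, and $\sum_jn_jh_j=q$. Hence
\begin{equation}\label{bounds}
\frac{q^2}n\le\hat q-q\le\frac{qp}{m-p},\qquad
2q\le\hat\sigma^2\le\frac{2q}{(1-p/m)^3},\qquad
\lambda\le\hat\lambda\le\frac{\lambda}{1-p/m}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). If
\begin{equation}\label{local}
\lambda=o\{\min(q,\,m/K)\},
\end{equation}
and in particular under $H_0$, then
\[
\frac{T-\hat q-\hat\lambda}{\hat\sigma}\xrightarrow{d}N(0,1).
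\]
More generally, put $\tau=Kq/m=\delta\sqrt q$ and $\delta_1=\delta+\sqrt{K/m}+1/q$. For arbitrary means,
\begin{equation}\label{expansion}
T=\hat q+\hat\lambda+\hat\sigma Z_n+O_p\big\{\sqrt{\lambda(1+\tau)}+\lambda\delta_1\big\},\qquad Z_n\xrightarrow{d}N(0,1).
\end{equation}
\end{theorem}

Fix a level $\al_0\in(0,1)$, let $\xi_0$ be the upper $\al_0$ quantile of $N(0,1)$, and put $\widehat W=(T-\hat q)/\hat\sigma$.

\begin{corollary}\label{cor:power}
Under (A1) and (A2), for every sequence of means,
\[
\Prob(\widehat W\ge\xi_0)-\Phi(-\xi_0+\hat\lambda/\hat\sigma)\xrightarrow{P}0 .
\]
So the test has asymptotic size $\al_0$, and its power tends to one if and only if $\lambda/\sqrt q\to\infty$.
\end{corollary}

\begin{corollary}\label{cor:sharp}
Assume (A1), (A2) and \eqref{local}, and let $W=(T-q-\lambda)/\sqrt{2q}$. If $kp^3=o(m^2)$, then $W\xrightarrow{d}N(0,1)$. When $n=O(km)$ the converse also holds, and $kp^3/m^2\to\infty$ implies $W\xrightarrow{P}\infty$.
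\end{corollary}

\begin{remark}
The assumptions of XWY give $K=O(1)$, $\lambda=o(p)$ and $kp^3=o(m^2)$, so Corollary~\ref{cor:sharp} contains their Theorem~1. It shows that the exact range of that theorem is $p=o(n^{2/3})$. Under bounded kurtosis alone, $q\to\infty$ and $kp^3=o(m^2)$ already imply (A2). The null limit therefore holds in that whole range without independent components.
\end{remark}

\begin{remark}
For $k$ fixed populations with unequal mean functions, the $\|\Sigma_j\|$ are bounded, so $\liminf\lambda/m>0$ as $p\to\infty$. Since $m/\sqrt q\ge1/\delta$, the test is consistent against every such alternative.
\end{remark}

The condition $\delta\to0$ controls a bias caused by skewness. The next result shows that it cannot be replaced by $\delta=O(1)$, whether $k$ is fixed or growing.

\begin{proposition}\label{prop:sharp}
Let $n_j=m$ for all $j$, $K\ge3$, $q\to\infty$ and $\delta\to\delta_\infty\in(0,\infty)$. Suppose that $p=1$ or $kp^3=o(m)$. Then there are populations satisfying $H_0$ and (A1) for which
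\[
\liminf\Prob(\widehat W\ge\xi_0)\ge\Phi\{-\xi_0+\delta_\infty/(3\sqrt2)\}>\al_0 .
\]
\end{proposition}

\subsection{Bootstrap}
Following Algorithm~1 of XWY, draw $n_j$ vectors with replacement from $\{y_{ji}-\bar y_j\}_i$ in each group, and let $T^*$ be the resulting statistic. Write $\Prob^*$ for probability given the data, and $\Prob_0$ for the law under which every $\mu_j$ is replaced by zero.

\begin{theorem}\label{thm:boot}
Let $k$ be fixed, $p\to\infty$ and $p=o(m^{4/5})$. Suppose that, for a constant $K$,
\begin{equation}\label{eighth}
\E(z_{j1}^\top Mz_{j1}-\tr M)^4\le K^2\|M\|_F^4\quad\text{for all $j$ and all symmetric $M$.}
\end{equation}
Then, whatever the means,
\[
\sup_x|\Prob^*(T^*\le x)-\Prob_0(T\le x)|\xrightarrow{P}0 .
\]
The level $\al_0$ bootstrap test rejects with probability $\Phi(-\xi_0+\lambda/\sqrt{2q})+o(1)$.
\end{theorem}

Condition \eqref{eighth} holds for independent factors with bounded eighth moments (Bai and Silverstein, 2010, Lemma B.26). XWY expected the bootstrap to improve on the normal calibration. For comparable group sizes and $m^{2/3}\ll p\ll m^{4/5}$ this is now proved: the bootstrap has the right size, while the size of the uncorrected test tends to one.

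\section{Practical advice for implementation}
The correction needs no resampling and no matrix square roots.
\begin{procedure}\ 
\begin{description}
\item[Step 1.] Compute $\Omega_j=(\sum_ln_l\hat\Sigma_l^{-1})^{-1}n_j\hat\Sigma_j^{-1}$. Evaluate $T$ at the minimizer $\mu=\sum_j\Omega_j\bar y_j$.
\item[Step 2.] Compute $h_j=(p-\tr\Omega_j)/n_j$, $\|\hat Q_{jj}\|_F^2=\tr\{(I-\Omega_j)^2\}$, and $\|\hat Q_{jl}\|_F^2=\tr(\Omega_j\Omega_l)$ for $j\ne l$.
\item[Step 3.] Form $\hat q$ and $\hat\sigma$ from \eqref{centre}, and reject if $T\ge\hat q+\xi_0\hat\sigma$.
\end{description}
\end{procedure}
The observable ratio $(\hat q-q)/\sqrt{2q}$ shows how far the uncorrected statistic is off centre.

\section{Proofs of Theorems}
Unless stated otherwise, (A1) and (A2) hold and $n$ is so large that $\delta\le1$. Then $K/m\le q^{-1/2}$. Constants $C$ do not depend on $n$.

Write $Q=UU^\top$, where $U$ is $kp\times q$ with $U^\top U=I$ and has $p\times q$ blocks $U_j$. We index observations by $\al=(j,i)$ or $\be$, and put
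\[
x_\al=n_j^{-1/2}U_j^\top z_{ji}\in\R^q,\qquad
C_\al=\E x_\al x_\al^\top=\frac{U_j^\top U_j}{n_j},\qquad
\theta=\sum_j\sqrt{n_j}\,U_j^\top\Sigma_j^{-1/2}\mu_j .
\]
The $x_\al$ are independent and centred, and for symmetric $M$,
\begin{equation}\label{M1}
\begin{gathered}
\sum_\al C_\al=I,\qquad\|C_\al\|\le1/m,\qquad\tr C_\al\le p/m\le1,\\
\Var(x_\al^\top Mx_\al)\le K\|C_\al^{1/2}MC_\al^{1/2}\|_F^2\le (K/m)\|M\|^2\tr C_\al .
\end{gathered}
\end{equation}
These bounds do not involve the $\Sigma_j$, which is why no eigenvalue condition arises.

Let $\X$ be the $n\times q$ matrix with rows $x_\al^\top$. Let $\Pi$ be the projection of $\R^n$ onto the vectors that are constant within groups. Put $\hat S_j=\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}$, $\hat A_j=U_j^\top\hat S_jU_j$ and $\hat A=\sum_j\hat A_j=\X^\top(I-\Pi)\X$.

The kernel of $U^\top$ consists of the vectors $(\sqrt{n_j}\Sigma_j^{-1/2}\mu)_j$. For $S$ positive definite, the minimum of $v^\top S^{-1}v$ subject to $U^\top v=b$ is $b^\top(U^\top SU)^{-1}b$. Hence
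\begin{equation}\label{dual}
T=(\X^\top\one+\theta)^\top\hat A^{-1}(\X^\top\one+\theta),\qquad
\lambda(t)=\theta^\top\Big(\sum_jU_j^\top U_j/t_j\Big)^{-1}\theta,\qquad\lambda=|\theta|^2 .
\end{equation}
Also $\hat Q=D^\top U\hat A^{-1}U^\top D$ with $D=\diag(\Sigma_j^{-1/2}\hat\Sigma_j^{1/2})$, since both sides are orthogonal projections with the same kernel. Consequently the group blocks of the $n\times n$ projection $\hat H=(I-\Pi)\X\hat A^{-1}\X^\top(I-\Pi)$ satisfy
\begin{equation}\label{blocks}
\tr\hat H_{jj}=\tr(\hat A^{-1}\hat A_j)=n_jh_j,\qquad
\|\hat H_{jl}\|_F^2=\tr(\hat A^{-1}\hat A_j\hat A^{-1}\hat A_l)=\|\hat Q_{jl}\|_F^2 .
\end{equation}

We compare $\hat H$ with a slightly regularized hat matrix of the independent vectors $x_\al$:
\[
G=(\X^\top\X+q^{-1}I)^{-1},\qquad H=\X G\X^\top,\qquad O=H-\diag(H_{\al\al}).
\]
Here $0\preceq H\preceq I$, $\tr H\le q$ and $\|O\|\le1$. Define
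\[
\ga_\al=\frac1{1-H_{\al\al}},\qquad c_\al=\E\ga_\al,\qquad\eps_\al=\ga_\al-c_\al,\qquad u=\X^\top c,\qquad w=Gu .
\]
The vector $c$ is deterministic, and it takes a single value $c_j$ on group $j$. The leading term of $T-\hat q$ and its variance will be
\[
Y=c^\top Oc,\qquad\sigma^2=2\E\mathcal V,\quad\text{where}\quad\mathcal V=\sum_{\al\ne\be}c_\al^2c_\be^2H_{\al\be}^2 .
\]

\subsection{Main Lemmas}

\begin{lemma}\label{lem:eig}
For each $y\in(0,1)$ there are $c_0,\delta_0>0$ with the following property. Let $\xi_1,\dots,\xi_N\in\R^d$ be independent, with $\E\xi_i\xi_i^\top=I$ and $\Var(\xi_i^\top M\xi_i)\le K\|M\|_F^2$ for all symmetric $M$, where $K\ge1$. If $d\le yN$ and $K\sqrt d\le\delta_0N$, then
\[
\Prob\Big\{\lambda_{\min}\Big(\sum_i\xi_i\xi_i^\top\Big)<c_0N\Big\}\le e^{-c_0N/K}.
\]
\end{lemma}

\begin{lemma}\label{lem:lev}
With probability tending to one, $\hat S_j\succeq I/C$ and $|\bar z_j|^2\le2$ for all $j$, and consequently $\|\hat A^{-1}\|\le C$ and $\|\Pi\X\|^2\le2$. Moreover
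\[
1\le c_\al\le C,\qquad\E\|G\|\le C,\qquad\E\tr(\Pi H)\le Cq/m,\qquad\E|\eps|^2\le C\tau .
\]
\end{lemma}

\begin{lemma}\label{lem:clt}
We have $\Var\mathcal V\le Cq$, and $\E e^{\mathrm itY/\sqrt q}-e^{-t^2\sigma^2/(2q)}\to0$ for every real $t$.
\end{lemma}

\begin{lemma}\label{lem:rem}
We have
\begin{gather*}
\E|\Pi(\X w-c+\one)|^2\le C(1+\tau),\qquad\E|\Pi\X G\theta|^2\le C\lambda\sqrt{K/m},\\
\E(\theta^\top w)^2\le C\lambda(1+\tau),\qquad\E|\theta^\top G\theta-\lambda(c)|\le C\lambda\delta_1 .
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:lev}.

\emph{Expansion of $T$.} Let $\tilde A=\hat A+q^{-1}I=G^{-1}-\X^\top\Pi\X$ and $b=\X^\top\one+\theta$. Since $\E|b|^2=q+\lambda$, we have $T=b^\top\tilde A^{-1}b+O_p(1+\lambda/q)$. Put $v=G(u+\theta)$ and $\zeta=\Pi(\X v-c+\one)$. Then $b-\tilde Av=\X^\top\zeta$, and completing the square gives
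\begin{align*}
b^\top\tilde A^{-1}b&=2b^\top v-v^\top\tilde Av+\zeta^\top\X\tilde A^{-1}\X^\top\zeta\\
&=(u+\theta)^\top G(u+\theta)-|c-\one|^2+|\zeta|^2+\zeta^\top\X\tilde A^{-1}\X^\top\zeta .
\end{align*}
As $\zeta=\Pi\zeta$, the last term is at most $C|\zeta|^2$. Let $\bar H_j$ be the average of $H_{\al\al}$ over group $j$. By Lemma~\ref{lem:rem},
\begin{equation}\label{Texp}
T=Y+\sum_jn_j\{c_j^2\bar H_j-(c_j-1)^2\}+\lambda(c)+O_p\big\{1+\tau+\sqrt{\lambda(1+\tau)}+\lambda\delta_1\big\}.
\end{equation}

\emph{The centring.} Let $\omega=\tr(\Pi H)+q^{-1}\tr G=O_p(1+\tau)$ and $H'=(I-\Pi)H(I-\Pi)$. The matrix $\hat H-H'$ lies between $0$ and $I$ and has trace $q-\tr(G\hat A)=\omega$. The $j$th diagonal blocks of $H-H'$ and $\Pi H\Pi$ have equal traces, and $\|H-H'\|_F\le2\|\Pi H\|_F\le2\sqrt\omega$. With \eqref{blocks}, this gives
\begin{equation}\label{compare}
\sum_jn_j|h_j-\bar H_j|\le2\omega,\qquad\|\hat H-H\|_F\le3\sqrt\omega .
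\end{equation}
Regard $h$ and $\hat c$ as vectors in $\R^n$ that are constant within groups. Since $|1-H_{\al\al}-1/c_\al|\le|\eps_\al|$, and $c_j$ and $\hat c_j$ lie in $[1,C]$,
\begin{equation}\label{chat}
|\hat c-c|^2+\sum_\al(H_{\al\al}-h_\al)^2\le C(|\eps|^2+\omega)=O_p(1+\tau).
\end{equation}
Now $c_j^2h_j-(c_j-1)^2=h_j/(1-h_j)-(1-h_j)(c_j-\hat c_j)^2$. So the sum in \eqref{Texp} equals $\hat q+O_p(1+\tau)$. Further, $\max_j|\hat c_j-c_j|=O_p\{\sqrt{(1+\tau)/m}\}=O_p(\delta_1)$, whence $\lambda(c)=\hat\lambda+O_p(\lambda\delta_1)$.

\emph{The scale.} Write $D_t=\diag(t_\al)$. By \eqref{blocks}, $\hat\sigma/\sqrt2=\|D_{\hat c}(\hat H-D_h)D_{\hat c}\|_F$, while $\sqrt{\mathcal V}=\|D_cOD_c\|_F$. The rows of $O$ have norm at most one. Therefore \eqref{compare} and \eqref{chat} give
\[
|\hat\sigma-\sqrt{2\mathcal V}|\le C\|\hat H-D_h-O\|_F+C|\hat c-c|=O_p(\sqrt{1+\tau}).
\]
By Lemma~\ref{lem:clt} and \eqref{bounds}, it follows that $\sigma^2\asymp q$, $\hat\sigma/\sigma\xrightarrow{P}1$ and $Y/\hat\sigma\xrightarrow{d}N(0,1)$. As $1+\tau=o(\sqrt q)$, this proves \eqref{expansion}.

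Under \eqref{local} we have $\lambda(1+\tau)=o(q)$, $\lambda\delta=o(\sqrt q)$, $\lambda^2K/m=o(q)$ and $\lambda/q\to0$. So the remainder in \eqref{expansion} is $o_p(\sqrt q)$.
\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:power} and~\ref{cor:sharp}]
For the first corollary, pass to a subsequence on which $\lambda/\sqrt q$ converges in $[0,\infty]$. If the limit is finite, then \eqref{local} holds, and $\hat\lambda/\hat\sigma$ differs by $o_p(1)$ from the deterministic number $\lambda(c)/\sigma$. If it is infinite, the remainder in \eqref{expansion} is $o_p(\lambda)$, and both terms in the corollary tend to one by \eqref{bounds}.

For the second, $kp^3=o(m^2)$ is equivalent to $qp/m=o(\sqrt q)$, so sufficiency follows from \eqref{bounds}. Let $n=O(km)$ and $Z'_n=(T-\hat q-\hat\lambda)/\hat\sigma$. Then \eqref{bounds} gives
\[
W\ge\frac{\hat\sigma}{\sqrt{2q}}Z'_n+\frac{\sqrt{kp^3}}{Cm},\qquad1\le\frac{\hat\sigma}{\sqrt{2q}}\le C .
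\]
Along a subsequence on which $kp^3/m^2$ stays away from zero, $\limsup\Prob(W\le0)<1/2$. The last assertion follows from the same inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In the first $k-1$ groups, let the scores be independent standardized gamma variables of shape $a=6/(K-2)$. Their fourth moment is $K+1$, so (A1) holds. Let group $k$ be $N(0,\epsilon^2I)$. For fixed $n$, as $\epsilon\to0$, $T$ converges almost surely to $\sum_{j<k}m\bar z_j^\top\hat S_j^{-1}\bar z_j$. Choose $\epsilon=\epsilon_n$ so that the difference is $o_p(1)$.

Let $D_j$ be the diagonal part of $\hat S_j$. Lemma~\ref{lem:eig}, applied with $d=2$ to the pairs formed by $1$ and a single score, shows that all $D_j\succeq I/C$ with probability tending to one. Also $\hat S_j^{-1}\succeq D_j^{-1}-D_j^{-1}(\hat S_j-D_j)D_j^{-1}$. The sum $\sum_{j<k}m|\bar z_j|^2\|\hat S_j-D_j\|_F$ vanishes if $p=1$. Otherwise its mean is $O(kp^2/\sqrt m)=o(\sqrt q)$, by the Cauchy--Schwarz inequality. Up to $o_p(\sqrt q)$, therefore, $T$ is at least a sum of $q$ independent copies of $t^2=m(\bar y-a)^2/s^2$. Here $\bar y$ and $s^2$ are the mean and variance (with divisor $m$) of a gamma sample.

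Put $N=ma\to\infty$. For gamma samples, $s^2/\bar y^2$ is independent of $\bar y$, so its mean is $\E s^2/\E\bar y^2=(m-1)/(N+1)$. Thus $t^2=A/R$, where
\[
A=\frac{m(N+1)}{m-1}\Big(1-\frac N{m\bar y}\Big)^2,\qquad R=\frac{(N+1)s^2}{(m-1)\bar y^2}
\]
are independent, $\E R=1$ and $\E R^2\le\E s^4/(\E s^2)^2\to1$. Since $m\bar y$ is gamma with shape $N$, the variable $A$ has bounded fourth moment, $\Var A\to2$, and
\[
\E A=\frac m{m-1}\cdot\frac{(N+1)(N+2)}{(N-1)(N-2)}\ge\frac m{m-1}+\frac{K-2}m .
\]
Now $t^2\ge A+A(1-R)$, and the $q$ copies of $A(1-R)$ sum to $o_p(\sqrt q)$. By \eqref{bounds}, $\hat q\le qm/(m-1)+o(\sqrt q)$ and $\hat\sigma^2/(2q)\to1$. Lyapunov's theorem and $K-2\ge K/3$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
\emph{A deterministic centring.} First assume only (A1) and (A2), with $K$ possibly unbounded, $k$ fixed and $p=o(m^{4/5})$. Put
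\[
q_0=q+\sum_j(\tr Q_{jj})^2/n_j,\qquad\hat q_0=q+\sum_j(\tr\hat Q_{jj})^2/n_j .
\]
Then $\hat q-\hat q_0=O(p^3/m^2)=o(\sqrt p)$. Let $B_j=U_j^\top U_j$, $E_j=\hat A_j-B_j$ and $E=\hat A-I$. By \eqref{blocks},
\[
\tr\hat Q_{jj}-\tr Q_{jj}=\tr(E_j-EB_j)-\tr\{\hat A^{-1}E(E_j-EB_j)\}.
\]
We have $\hat S_j-I=n_j^{-1}\sum_i(z_{ji}z_{ji}^\top-I)-\bar z_j\bar z_j^\top$. So by (A1) the first term is $O_p(\sqrt{Kp/m}+p/m)$. The second is $O_p(\sum_l\|E_l\|_F^2)=O_p\{(p^2+Kp)/m\}$. Multiplying by $2p/m$ gives $\hat q_0-q_0=o_p(\sqrt p)$. Theorem~\ref{thm:main} now yields
\begin{equation}\label{det}
(T-q_0)/\sqrt{2q}\xrightarrow{d}N(0,1)\quad\text{under }\Prob_0 .
\end{equation}

\emph{The constant in (A1) for the empirical laws.} Now assume \eqref{eighth}, which implies (A1) and (A2). Fix a group, drop its index, and let $N$ be its size. Let $W_i=z_iz_i^\top-I$, and let $\Gamma$ be the Gram matrix of the $W_i$ in the Frobenius inner product. Up to a rotation, a standardized resample is $\hat S^{-1/2}(z_i-\bar z)$ with $i$ uniform. For $\|M\|_F=1$, the variance of its quadratic form is at most
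\[
\frac2N\sum_i\langle W_i,\hat S^{-1/2}M\hat S^{-1/2}\rangle^2+8|M\hat S^{-1/2}\bar z|^2\le C(1+\|\Gamma\|/N)
\]
on the event of Lemma~\ref{lem:lev}.

Since $\|W_i\|_F^2\le3p^2+2(|z_i|^2-p)^2$, condition \eqref{eighth} gives $\E\|W_i\|_F^4\le Cp^4$ and $\max_i\Gamma_{ii}=O_p(p^2+p\sqrt N)$. Let $\Gamma_0$ be the off-diagonal part of $\Gamma$, and $\mathcal K$ the covariance operator of $W_1$, so that $\|\mathcal K\|\le K$. Sorting closed walks of length four by their repeated vertices,
\begin{align*}
\E\tr\Gamma_0^4&\le N^4\tr\mathcal K^4+2N^3\E\langle W_1,\mathcal KW_1\rangle^2+N^2\E\langle W_1,W_2\rangle^4\\
&\le C(N^4p^2+N^3p^4).
\end{align*}
Hence the empirical laws satisfy (A1) with a constant $K^*=O_p(p^2/m+\sqrt p+pm^{-1/4})$, and
\[
K^*\sqrt q/m=O_p(p^{5/2}m^{-2}+p/m+p^{3/2}m^{-5/4})=o_p(1).
\]

\emph{Conclusion.} Every subsequence has a further subsequence along which, almost surely, the centred empirical laws satisfy (A1) and (A2). Their projection matrix is $\hat Q$. By \eqref{det}, the conditional law of $(T^*-\hat q_0)/\sqrt{2q}$ tends to $N(0,1)$. Both claims follow from $\hat q_0-q_0=o_p(\sqrt q)$, P\'olya's theorem, Corollary~\ref{cor:power} and \eqref{bounds}.
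\end{proof}

\section{Discussion}
Once the leverages are accounted for, the Welch--James statistic is asymptotically pivotal for non-Gaussian curves with as many scores as a fixed fraction of the smallest sample. Several questions remain. We do not treat $p/m\to1$ or infinite fourth moments. Proposition~\ref{prop:sharp} concerns the class (A1) in the ranges stated there, and particular laws may tolerate larger $\delta$. We have not proved that the exponent $4/5$ in Theorem~\ref{thm:boot} is optimal. All results are asymptotic, and no simulation study is reported.

\section{Supplementary Materials: Proofs of Main Lemmas}

\subsection{The smallest eigenvalue}
We use the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), in a penalized form like that of Allen-Zhu, Liao and Orecchia (2015). Related bounds for all aspect ratios below one are due to Yaskov (2016) and Chafa\"i and Tikhomirov (2018). We give a proof because we need the dependence on $K$.

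\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Choose $\varphi$ so large that $3\epsilon:=(1+\varphi)^{-1}-y(\varphi^{-1}+\varphi^{-2})>0$. Let $L=y^2N^2/(d\varphi^2e^\varphi)$, so that $KL^{-1/2}\le\delta_0\varphi e^{\varphi/2}/y$. For $A\succeq0$ put
\[
\Psi(A)=\max_{l<\lambda_{\min}(A)}\big[l-L\{\exp\tr(A-lI)^{-1}-1\}\big]\le\lambda_{\min}(A).
\]
Taking $l=-yN/\varphi$ and using convexity of the exponential gives $\Psi(0)\ge-yN(\varphi^{-1}+\varphi^{-2})$.

Let $R=(A-lI)^{-1}$ at a maximizer. The first-order condition says that $P=Le^{\tr R}R^2$ has trace one. Hence $\|R\|_F\le L^{-1/2}$. Also $(\tr R)^2e^{\tr R}\le d/L\le\varphi^2e^\varphi$, so $\tr R\le\varphi$.

Adding $\xi\xi^\top$ to $A$, with $l$ unchanged, lowers $\tr R$ by $x=\xi^\top R^2\xi/(1+\xi^\top R\xi)\le L^{-1/2}$. Since $1-e^{-x}\ge x(1-x)$,
\[
\Psi(A+\xi\xi^\top)-\Psi(A)\ge Z:=(1-L^{-1/2})\frac{\xi^\top P\xi}{1+\xi^\top R\xi}.
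\]
By the Cauchy--Schwarz inequality, for $\delta_0$ small enough,
\[
\E Z\ge\frac{1-L^{-1/2}}{\E\{\xi^\top P\xi(1+\xi^\top R\xi)\}}\ge\frac{1-L^{-1/2}}{1+\varphi+KL^{-1/2}}\ge\frac1{1+\varphi}-\epsilon .
\]
Moreover $Z\ge0$ and $\E Z^2\le2K$. Add the $\xi_i$ one at a time, and apply these bounds conditionally to the resulting $Z_i$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\sum_iZ_i\ge N\{(1+\varphi)^{-1}-2\epsilon\}$ outside an event of probability at most $\exp\{-N\epsilon^2/(4K)\}$. In that case $\Psi(\sum_i\xi_i\xi_i^\top)\ge\epsilon N$.
\end{proof}

\subsection{Deleting observations}
For a set $\mathcal I$ of observations, let $G_{\mathcal I}=(q^{-1}I+\sum_{\be\notin\mathcal I}x_\be x_\be^\top)^{-1}$. We write $G_\al$ and $G_{\al\be}$ for sets of size one and two. A superscript $(\al)$ means that a quantity is computed without $x_\al$, with the vector $c$ unchanged. The symbol $\E_\al$ integrates over $x_\al$ alone. Sums involving both $\al$ and $\be$ exclude $\al=\be$.

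We use the Efron--Stein inequality in the form $\Var Z\le\sum_\al\E(Z-Z_\al)^2$, valid for any $Z_\al$ not depending on $x_\al$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).

Let $\Lambda_s=1+\max_{|\mathcal I|\le s}\|G_{\mathcal I}\|\le1+q$. For fixed $s$ and $r$,
\begin{equation}\label{good}
\Prob(\Lambda_s>C)=O(q^{-r}),\qquad\text{and hence}\qquad\E\Lambda_s^r=O(1).
\end{equation}
To see this, split each group into $J$ nearly equal parts. Take $J$ fixed and so large that deleting any $s$ parts leaves $N\ge n_j/2$ observations, with $p/N$ bounded away from one. Apply Lemma~\ref{lem:eig} to the $z_{ji}$ in each such subsample. The total failure probability is at most $kJ^se^{-c_0m/(2K)}$, where $k\le2q$ and $m/K\ge\sqrt q$. Any $\mathcal I$ meets at most $s$ parts of a group, and $\sum_jU_j^\top U_j=I$. This proves \eqref{good}.

From now on $\Lambda$ denotes a factor $C\Lambda_s^s$. Its constants $C$ and $s$ may change at each occurrence, but they do not depend on $n$, $\al$ or $\be$. For $Z\ge0$ and a deterministic $b$, we write
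\[
Z\prec b\quad\text{if}\quad\E[\Lambda Z]=O(b)\text{ for every such factor.}
\]
Because $\Lambda_s\le\Lambda_s^{(\al)}\le\Lambda_{s+1}$, we may always take $\Lambda$ not to depend on $x_\al$. So $\E_\al$ may be inserted or removed in front of a nonnegative term in a bound of this kind.

Call $L$ \emph{linear in $x_\al$} if $L=x_\al^\top v$, where $v$ does not depend on $x_\al$. By \eqref{M1}, such an $L$ satisfies $\E_\al L=0$ and
\begin{equation}\label{M2}
\E_\al L^4\le2K(\E_\al L^2)^2,\qquad
\E_\al|x_\al|^2L^2\le(1+K\sqrt p/m)\,\E_\al L^2\le2\E_\al L^2 .
\end{equation}
In particular $\E|x_\al|^4\le2\tr C_\al$. Also, the event $|x_\al|>2$ carries at most half of $\E_\al L^2$.

Let $b_\al=x_\al^\top G_\al x_\al$. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
\ga_\al=1+b_\al,\qquad G_\al x_\al=\ga_\al Gx_\al,\qquad G_\al-G=\ga_\al Gx_\al x_\al^\top G .
\end{equation}
Both $\ga_\al$ and $\ga_\al^{(\be)}$ are at most $\Lambda(1+|x_\al|^2)$. If $\ga$ is either of them and $L$ is linear in $x_\al$, then
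\begin{equation}\label{R}
\E[\Lambda(\ga+|x_\al|^2)L^2]\le\E[\Lambda L^21\{|x_\al|\le2\}]\le\E[\Lambda(L/\ga)^2].
\end{equation}
By \eqref{SM}, dividing by $\ga$ puts the deleted observation back. Thus \eqref{R} turns sums over many reduced samples into sums within one sample, with no loss in $k$.

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
The vectors $(1,z_{ji}^\top)^\top$ satisfy the hypotheses of Lemma~\ref{lem:eig} with $4K$ in place of $K$, and $v^\top\hat S_jv=\min_tn_j^{-1}\sum_i(t+v^\top z_{ji})^2$. A union bound gives the claim about the $\hat S_j$.

Next, $|\bar z_j|^2$ has mean $p/n_j$ and variance at most $(2+K/n_j)p/n_j^2\le3p/m^2$. Hence $\Prob(\max_j|\bar z_j|^2>2)\le3kp/m^2\to0$, and $\sum_j|\bar z_j|^2$ has $L^2$ norm $O(q/m)$. Since $\X^\top\Pi\X=\sum_jU_j^\top\bar z_j\bar z_j^\top U_j$, the bounds on $\|\Pi\X\|$ and $\E\tr(\Pi H)$ follow. Those on $\E\|G\|$ and $c_\al=1+\E\tr(C_\al G_\al)$ follow from \eqref{good}.

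Write $\eps_\al=(b_\al-\E_\al b_\al)+t_\al$, where $t_\al=\tr\{C_\al(G_\al-\E G_\al)\}$. By \eqref{M1},
\begin{equation}\label{varb}
\E_\al(b_\al-\E_\al b_\al)^2\le\Lambda(K/m)\tr C_\al\le\Lambda Kp/m^2 ,
\end{equation}
so $\sum_\al(b_\al-\E_\al b_\al)^2\prec\tau$. For $M\succeq0$ we have $\sum_\al\{\tr(C_\al M)\}^2\le(\tr M)^2/m$. For $M=G_\be-G$ we have $\tr M\le\|G_\be\|H_{\be\be}$. The Efron--Stein inequality therefore gives $\sum_\al\Var\tr(C_\al G)\le Cq/m$. Likewise $\sum_\al\E[\tr\{C_\al(G_\al-G)\}]^2\le Cq/m$. Thus $\E\sum_\al t_\al^2\le C\tau$. Since also $\sum_\al t_\al^2\le\Lambda qp/m\le\Lambda q\tau$, splitting on the event in \eqref{good} yields
\begin{equation}\label{epsprec}
|\eps|^2\prec\tau ,
\end{equation}
which is stronger than the last claim.
\end{proof}

We now define
\begin{gather*}
g_{\al\be}=x_\al^\top G_{\al\be}x_\be,\qquad\pi_{\al\be}=x_\al^\top G_\al x_\be,\qquad
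a_\al=x_\al^\top w^{(\al)}=\sum_\be c_\be\pi_{\al\be},\\
\rho_\al=a_\al/\ga_\al=(Oc)_\al,\qquad r_\al=c_\al-a_\al,\qquad a'_\al=\sum_\be g_{\al\be}-a_\al,\\
d_{\al\be}=a_\al-a_\al^{(\be)},\qquad\ell_{\al\be}=g_{\al\be}r_\be^{(\al)} .
\end{gather*}
In the regression of $c$ on $\X$, the variable $a_\al$ is the leave-one-out prediction and $r_\al$ is its residual. Applying \eqref{SM} in the full and reduced samples gives
\begin{equation}\label{ids}
\begin{gathered}
\pi_{\al\be}=\ga_\al H_{\al\be}=g_{\al\be}/\ga_\be^{(\al)},\qquad
\ga_\al^{(\be)}=\ga_\al+g_{\al\be}\pi_{\al\be},\qquad\sum_\be\pi_{\al\be}^2\le b_\al,\\
w-w^{(\al)}=r_\al Gx_\al,\qquad d_{\al\be}=\pi_{\al\be}r_\be^{(\al)},\qquad r_\be^{(\al)}=r_\be+d_{\be\al}.
\end{gathered}
\end{equation}
So $|H_{\al\be}|\le|\pi_{\al\be}|\le|g_{\al\be}|$ and $|d_{\al\be}|\le|\ell_{\al\be}|$. The variables $g_{\al\be}$, $\pi_{\al\be}$, $a_\al$, $a'_\al$, $d_{\al\be}$ and $\ell_{\al\be}$ are linear in $x_\al$. As leverages are at most one, $|Gx_\al|\le\Lambda$ and $|G_\al x_\be|\le\Lambda$.

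\begin{lemma}\label{lem:est}
With each sum taken over all its indices:
\begin{enumerate}[label=(\alph*)]
\item $\sum(\ga_\al+|x_\al|^2)g_{\al\be}^2\prec q$ and $\sum g_{\al\be}^4\prec\tau$;
\item $|u|^2\prec q$, $\sum\ga_\al a_\al^2\prec q$ and $\sum(a'_\al)^2\prec\tau$;
\item $\sum\ga_\al\ell_{\al\be}^2\prec q$ and $\sum\pi_{\al\be}^2d_{\al\be}^2\prec\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{R}, the first sum may be replaced by $\sum\pi_{\be\al}^2\le\sum b_\be\le\Lambda\sum|x_\be|^2\prec q$. The second bound follows, since $\E_\be g_{\al\be}^4\le\Lambda(K/m)|x_\al|^2\E_\be g_{\al\be}^2$ by \eqref{M2}.

(b) Independence gives $\E|u|^4\le3(\E|u|^2)^2+C\sum\E|x_\al|^4\le Cq^2$, so $|u|^2\prec q$. By \eqref{R}, the second sum may be replaced by $|Oc|^2\le2|\X w|^2+Cq\le\Lambda|u|^2+Cq$. For the third, put $\psi_{\al\be}=g_{\al\be}\pi_{\al\be}\pi_{\be\al}$. By \eqref{ids},
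\begin{equation}\label{aprime}
a'_\al=\sum_\be\pi_{\al\be}(\ga_\be^{(\al)}-c_\be)=\ga_\al(O\eps)_\al+\sum_\be\psi_{\al\be}.
\end{equation}
Since $|\psi_{\al\be}|/\ga_\al\le|H_{\al\be}|g_{\al\be}^2$, we get $\sum(a'_\al/\ga_\al)^2\le2|\eps|^2+2\sum g_{\al\be}^4\prec\tau$. Now apply \eqref{R}.

(c) We start with a crude bound. By \eqref{ids},
\[
d_{\al\be}=\pi_{\al\be}\{r_\be+\pi_{\be\al}(r_\al+d_{\al\be})\},\qquad 1-\pi_{\al\be}\pi_{\be\al}=\ga_\al/\ga_\al^{(\be)} .
\]
Hence $d_{\al\be}/\ga_\al^{(\be)}=H_{\al\be}r_\be+\ga_\be H_{\al\be}^2r_\al$. Since $\sum_\al\ga_\be H_{\al\be}^2\le H_{\be\be}$, the squares of these terms sum to at most $4q\max_\al r_\al^2\prec q^2$. So $\sum d_{\al\be}^2\prec q^2$ by \eqref{R}.

Suppose now that $\sum d_{\al\be}^2\prec b$. By \eqref{M2}, $\E_\al\pi_{\al\be}^4\le\Lambda(K/m)\E_\al\pi_{\al\be}^2$. Multiplying by $(r_\be^{(\al)})^2$ gives $\sum\pi_{\al\be}^2d_{\al\be}^2\prec bK/m$. By \eqref{R}, the sum $\sum\ga_\al\ell_{\al\be}^2$ may be replaced by
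\[
\sum\pi_{\be\al}^2(r_\be+d_{\be\al})^2\le2\sum b_\be r_\be^2+2\sum\pi_{\be\al}^2d_{\be\al}^2\prec q+bK/m ,
\]
where we used (b). As $|d_{\al\be}|\le|\ell_{\al\be}|$, the bound $b$ improves to $q+bK/m$. Since $K/m\le q^{-1/2}$, two improvements lead from $b=q^2$ to $b=q$. Both claims follow.
\end{proof}

\subsection{The central limit theorem for $Y$}
Let $B=q^{1/4}$, so that $B^2\tau=\delta q=o(q)$. A direct use of \eqref{M2} would lose a factor $\tau$ in the fourth moments of the $a_\al$. The next lemma avoids this loss.

\begin{lemma}\label{lem:four}
$\mathcal M:=\sum_\al\E[a_\al^2\min(a_\al^2,B^2)]\le Cq$.
\end{lemma}

\begin{proof}
Let $\phi(0)=0$ and $\phi'(a)=3\min(a^2,B^2)$, so that $\phi'$ is $6B$-Lipschitz. With $v(a)=a^2\min(a^2,B^2)$, we have $a\phi(a)\ge v(a)$, $\phi^2\le9B^2v$ and $(\phi')^2\le9v$. Now $a_\al=\sum_\be g_{\al\be}-a'_\al$ and $\E[g_{\al\be}\phi(a_\al^{(\be)})]=0$. Therefore
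\[
\mathcal M\le\sum\E|a'_\al\phi(a_\al)|+\sum\E|g_{\al\be}d_{\al\be}|\phi'(a_\al)+3B\sum\E|g_{\al\be}|d_{\al\be}^2 .
\]
By \eqref{ids}, $|g_{\al\be}d_{\al\be}|=|\pi_{\al\be}\ell_{\al\be}|$, whose sum over $\be$ is at most $(\ga_\al\sum_\be\ell_{\al\be}^2)^{1/2}$. Also $|g_{\al\be}|d_{\al\be}^2=|\ell_{\al\be}||\pi_{\al\be}d_{\al\be}|$. Lemma~\ref{lem:est} and the Cauchy--Schwarz inequality give
\[
\mathcal M\le C(B\sqrt{\tau\mathcal M}+\sqrt{q\mathcal M}+B\sqrt{q\tau})\le C(\sqrt{q\mathcal M}+q).
\]
Since $\mathcal M$ is finite, the claim follows.
\end{proof}

As $q=B^4$, the lemma implies
\begin{equation}\label{tail}
\sum_\al\E[|a_\al|^r1\{|a_\al|>B\}]\le CB^r,\qquad r=0,1,2 .
\end{equation}
The next lemma bounds the effect of skewness.

\begin{lemma}\label{lem:bias}
Let $F$ be a complex function of the data with $|F|\le1$, and let $\mathcal D^2=\sum_\al\E|F-\E_\al F|^2$. Then
\[
\Big|\E\Big[\Big(Y-\sum_\al a_\al\Big)F\Big]\Big|\le C(\tau+\sqrt\tau\,\mathcal D).
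\]
\end{lemma}

\begin{proof}
Write $c=\ga-\eps$ twice in $Y=c^\top Oc$, and use \eqref{aprime}. This gives the exact identity
\[
Y=\sum a_\al-\sum a'_\al+\eps^\top O\eps+\sum\psi_{\al\be}.
\]
We have $\E|\eps^\top O\eps|\le C\tau$. Since $\E_\al a'_\al=0$, Lemma~\ref{lem:est}(b) gives $|\sum\E a'_\al F|\le C\sqrt\tau\,\mathcal D$. It remains to treat $\psi_{\al\be}=g_{\al\be}^3/(\ga_\al^{(\be)}\ga_\be^{(\al)})$. Decompose
\[
\E[\psi_{\al\be}F]=\E[\psi_{\al\be}(F-\E_\be F)]+\E[(\E_\be\psi_{\al\be})(F-\E_\al F)]+\E[(\E_\al\E_\be\psi_{\al\be})F].
\]

\emph{First term.} We have $(\sum_\al\psi_{\al\be})^2\le\ga_\be\sum_\al g_{\al\be}^4$ and $\ga_\be\le C+\eps_\be^2$. So the total is at most $C\sqrt\tau(\mathcal D^2+\tau)^{1/2}$.

\emph{Second term.} By \eqref{M2}, $|\E_\be\psi_{\al\be}|\le\sqrt{2K}\,|C_\be^{1/2}G_{\al\be}x_\al|^3/\ga_\al$. Here $G_{\al\be}x_\al=G_\al x_\al+g_{\al\be}G_\al x_\be$. Using $\sum_\be|C_\be^{1/2}v|^3\le m^{-1/2}|v|^3$ and $|G_\al x_\al|^2\le\Lambda\ga_\al$, we obtain
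\[
\sum_\be|\E_\be\psi_{\al\be}|\le\Lambda\sqrt{K/m}\,|x_\al|+\Lambda\sqrt K\,m^{-3/2}\sum_\be|g_{\al\be}|^3 .
\]
The first part contributes at most $C\sqrt\tau\,\mathcal D$. Lemma~\ref{lem:est}(a) gives $\sum|g_{\al\be}|^3\prec\sqrt{q\tau}$, so the second contributes at most $C\tau/m$.

\emph{Third term.} Let $\al$ and $\be$ lie in groups $j$ and $l$, and condition on all other observations. Let $\varsigma_r\le\Lambda$ be the singular values of $U_jG_{\al\be}U_l^\top$. Write $z$ and $z'$ for the two standardized observations in the left and right singular bases. Then $g_{\al\be}=(n_jn_l)^{-1/2}\sum_r\varsigma_rz_rz'_r$. Since $\ga_\al^{(\be)}$ depends only on $z$, and $\ga_\be^{(\al)}$ only on $z'$,
\[
\E_\al\E_\be\psi_{\al\be}=(n_jn_l)^{-3/2}\sum_{r,s,t}\varsigma_r\varsigma_s\varsigma_t\mathcal T_{rst}\mathcal T'_{rst},\qquad
\mathcal T_{rst}=\E_\al[z_rz_sz_t/\ga_\al^{(\be)}],
\]
with $\mathcal T'$ defined likewise. For symmetric $M$ with $\|M\|_F=1$, (A1) and \eqref{varb} in the reduced sample give
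\begin{align*}
\Big|\sum_{s,t}\mathcal T_{rst}M_{st}\Big|
&\le\E_\al|z_r(z^\top Mz-\tr M)|+|\tr M|\,|\E_\al(z_r/\ga_\al^{(\be)})|\\
&\le\sqrt K+\sqrt p\,\Lambda\sqrt{Kp}/m\le\Lambda\sqrt K .
\end{align*}
Here we used $\E z_r=0$ and the fact that $1/x$ is 1-Lipschitz on $[1,\infty)$. So $\sum_{s,t}\mathcal T_{rst}^2\le\Lambda K$ for each $r$, and the same holds for $\mathcal T'$. Both arrays are symmetric, and $3\varsigma_r\varsigma_s\varsigma_t\le\varsigma_r^3+\varsigma_s^3+\varsigma_t^3$. Hence
\[
|\E_\al\E_\be\psi_{\al\be}|\le\Lambda K(n_jn_l)^{-3/2}\sum_r\varsigma_r^3\le\Lambda(K/m)\,\E_\al\E_\be g_{\al\be}^2 .
\]
By Lemma~\ref{lem:est}(a), the total is at most $C\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Let $o$ be the $\al$th column of $O$, so that $\ga_\al|o|^2\le H_{\al\al}$. Deleting $x_\al$ removes one row and one column of $H$ and adds $\ga_\al oo^\top$ to the rest. Therefore
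\[
|\mathcal V-\mathcal V^{(\al)}|\le C(|o|^2+\ga_\al|o|^2\|O\|+\ga_\al^2|o|^4)\le CH_{\al\al},
\]
and the Efron--Stein inequality gives $\Var\mathcal V\le Cq$.

For the second claim we derive a differential equation for the characteristic function, as in Tikhomirov (1980). Let $F=e^{\mathrm itY/\sqrt q}$. All estimates below are uniform for $t$ in a bounded interval. Write $Z\approx Z'$ if $\E[(Z-Z')F]=o(q)$. Note that $\sqrt{q\tau}=o(q)$.

\emph{Step 1: deleting one observation.} Let $s_\al=\sum_\be c_\be^2\pi_{\al\be}^2\le Cb_\al$. Applying \eqref{SM} to $Y=u^\top Gu-\sum c_\be^2H_{\be\be}$ gives
\[
\Delta_\al:=Y-Y^{(\al)}=\frac{2c_\al a_\al-a_\al^2+s_\al}{\ga_\al},\qquad|\Delta_\al|\le C(|a_\al|+a_\al^2+H_{\al\al}).
\]
By Lemmas~\ref{lem:est} and~\ref{lem:four}, $\sum\E[\Delta_\al^21\{|a_\al|\le B\}]\le Cq$. With \eqref{tail} for $r=0$, this gives
\begin{equation}\label{stable}
\mathcal D^2\le\sum_\al\E|F-F^{(\al)}|^2\le C .
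\end{equation}
Lemma~\ref{lem:bias} and $\E[a_\al F^{(\al)}]=0$ now yield
\[
\E[YF]=\sum\E[a_\al F(1-e^{-\mathrm it\Delta_\al/\sqrt q})]+o(\sqrt q).
\]
The terms with $|a_\al|>B$ contribute $O(B)$ by \eqref{tail}. In the others, the second-order Taylor remainders also contribute $O(B)$.

Let $\bar a=\max\{-B,\min(a,B)\}$, and define $\phi_\al$ by $\phi_\al(0)=0$ and $\phi'_\al(a)=2(c_\al-\bar a)$. For $|a_\al|\le B$ we have $a_\al\Delta_\al=\rho_\al\phi_\al(a_\al)+\rho_\al s_\al$. For $|a_\al|>B$ the right side is at most $CBa_\al^2$ in absolute value, and these terms have total mean $O(B^3)=o(q)$. Thus
\begin{equation}\label{stein}
\E[YF]=\frac{\mathrm it}{\sqrt q}\,\E\Big[F\sum_\al\{\rho_\al\phi_\al(a_\al)+\rho_\al s_\al\}\Big]+o(\sqrt q).
\end{equation}

\emph{Step 2: two negligible sums.} Let $V_\al=\sum_\be c_\be\pi_{\al\be}d_{\al\be}$. We claim that
\begin{equation}\label{negl}
\sum\E Z_\al^2\le Cq\quad\text{and}\quad\sum\rho_\al Z_\al\approx0,\qquad\text{for }Z_\al=s_\al\text{ and for }Z_\al=V_\al .
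\end{equation}
In both cases $Z_\al=\sum_\be f_{\al\be}\pi_{\al\be}^2$, where $f_{\al\be}$ equals $c_\be^2$ or $c_\be r_\be^{(\al)}$ and does not depend on $x_\al$. By Lemma~\ref{lem:est}, $\sum\ga_\al f_{\al\be}^2\pi_{\al\be}^2\prec q$. With the Cauchy--Schwarz inequality, this gives the first claim.

Let $P$ have rows $x_\be^\top G_\al C_\al^{1/2}$, $\be\ne\al$, so that $\|P\|^2\le\Lambda/m$. With $D=\diag(f_{\al\be})_\be$, \eqref{M1} gives
\[
\E_\al(Z_\al-\E_\al Z_\al)^2\le K\|P^\top DP\|_F^2\le\Lambda\frac Km\|DP\|_F^2=\Lambda\frac Km\,\E_\al\sum_\be f_{\al\be}^2\pi_{\al\be}^2 .
\]
So $\sum\E(Z_\al-\E_\al Z_\al)^2\le C\tau$. Since $\E_\al a_\al=0$,
\begin{align*}
\E[\rho_\al Z_\al F]={}&c_\al^{-1}\E[a_\al(Z_\al-\E_\al Z_\al)F]+\E[a_\al(\ga_\al^{-1}-c_\al^{-1})Z_\al F]\\
&+c_\al^{-1}\E[a_\al(F-F^{(\al)})\E_\al Z_\al].
\end{align*}
The first terms sum to $O(\sqrt{q\tau})$. Let $\chi_\al$ be $\ga_\al^{-1}-c_\al^{-1}$ or $F-F^{(\al)}$. Then $|\chi_\al|\le2$ and $\sum\E|\chi_\al|^2\le C(1+\tau)$, by \eqref{epsprec} and \eqref{stable}. So \eqref{tail} gives $\sum\E a_\al^2|\chi_\al|^2\le CB^2(1+\tau)=o(q)$. The other terms therefore sum to $o(q)$, which proves \eqref{negl}.

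\emph{Step 3: deleting a second observation.} Let $J_\be=\sum_\al H_{\al\be}\phi_\al(a_\al^{(\be)})$. Since $|\phi'_\al|\le CB$ and $\|O\|\le1$,
\[
\sum\E J_\be^2\le CB^2\Big(\sum\E a_\al^2+\sum\E d_{\al\be}^2\Big)\le CB^2q .
\]
The variable $\ga_\be J_\be$ is linear in $x_\be$. Hence
\[
\E[c_\be J_\be F]=\E[c_\be J_\be(F-F^{(\be)})]-\E[\eps_\be J_\be F^{(\be)}].
\]
The sum over $\be$ is $O\{B\sqrt{q(1+\tau)}\}=o(q)$. Thus $\sum c_\be J_\be\approx0$, and
\begin{align*}
\sum\rho_\al\phi_\al(a_\al)&\approx\sum c_\be H_{\al\be}\{\phi_\al(a_\al)-\phi_\al(a_\al^{(\be)})\}\\
&\approx\sum c_\be H_{\al\be}d_{\al\be}\phi'_\al(a_\al)=2\sum(c_\al-\bar a_\al)V_\al/\ga_\al .
\end{align*}
The Taylor remainder here is bounded by $C\sum\E|\pi_{\al\be}|d_{\al\be}^2\le C\sqrt{q\tau}$, by Lemma~\ref{lem:est}(c). Replacing $\bar a_\al$ by $a_\al$ costs $O(B\sqrt q)$, by \eqref{tail} and \eqref{negl}. Using \eqref{negl} again,
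\begin{equation}\label{second}
\sum\{\rho_\al\phi_\al(a_\al)+\rho_\al s_\al\}\approx2\sum c_\al V_\al/\ga_\al=2\sum c_\al c_\be H_{\al\be}d_{\al\be}.
\end{equation}

\emph{Step 4: identifying the variance.} By \eqref{ids},
\[
d_{\al\be}=c_\al H_{\al\be}(c_\be-a_\be)+c_\al H_{\al\be}d_{\be\al}+\eps_\al d_{\al\be}/\ga_\al .
\]
In \eqref{second}, the last two terms contribute $O(\sqrt{q\tau})$ in $L^1$, because $\sum H_{\al\be}^4\prec\tau$, $|\eps|^2\prec\tau$ and $\sum d_{\al\be}^2\prec q$. The first term contributes twice
\[
\mathcal V-\sum_\be\frac{c_\be a_\be s_\be}{\ga_\be^2}=\mathcal V-\sum_\be\rho_\be s_\be+\sum_\be\eps_\be\rho_\be\frac{s_\be}{\ga_\be}\approx\mathcal V\approx\frac{\sigma^2}2 .
\]
So by \eqref{stein}, the function $f(t)=\E F$ satisfies $f'(t)=-t(\sigma^2/q)f(t)+o(1)$. Since $f(0)=1$ and $\sigma^2\le Cq$, integration proves the lemma.
\end{proof}

\subsection{Group means and the noncentral terms}

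\begin{proof}[Proof of Lemma~\ref{lem:rem}]
We begin with three observations. First, let $f\in\R^n$ be a square-integrable random vector, and suppose that $(\Pi f)_\al-\iota_\al$ does not depend on $x_\al$. Then
\[
\E|\Pi f|^2=\sum\E[(\E_\al f_\al)(\Pi f)_\al]+\sum\E[(f_\al-\E_\al f_\al)\iota_\al],
\]
and therefore
\begin{equation}\label{proj}
\E|\Pi f|^2\le\sum\E(\E_\al f_\al)^2+2\sum\E|(f_\al-\E_\al f_\al)\iota_\al|.
\end{equation}
Second, if $L$ is linear in $x_\al$, then \eqref{varb} gives
\begin{equation}\label{condmean}
\{\E_\al(L/\ga_\al)\}^2\le\Lambda(K/m)\E_\al L^2 .
\end{equation}
Third, let $\nu_\al=(\Pi H)_{\al\al}$. The rows of $\Pi$ have norm at most $m^{-1/2}$. Hence $|\nu_\al|\le m^{-1/2}$, and $\sum\E\nu_\al^2\le m^{-1}\E\|\Pi H\|_F^2\le Cq/m^2$ by Lemma~\ref{lem:lev}. Below, $j$ is the group of $\al$.

\emph{First bound.} Take $f=\X w-c+\one$, so that $f_\al=\rho_\al+\eps_\al/\ga_\al$. By \eqref{ids} we may take $\iota_\al=r_\al\nu_\al+a_\al/n_j$, and then $\sum\E\iota_\al^2\le Cq/m\le C\tau$. By \eqref{condmean}, \eqref{epsprec} and Lemma~\ref{lem:est}(b), both $\sum\E(\E_\al f_\al)^2$ and $\sum\E(f_\al-\E_\al f_\al-\rho_\al)^2$ are at most $C\tau$. Finally, splitting at $|a_\al|=B$ and using Lemma~\ref{lem:four} and \eqref{tail},
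\[
\sum\E|\rho_\al\iota_\al|\le\sum\E\{C(|a_\al|+a_\al^2)|\nu_\al|+a_\al^2/m\}\le C(q/m+B^2m^{-1/2})\le C(1+\tau).
\]
Now apply \eqref{proj}.

\emph{Second bound.} From here on take $f=\X G\theta$, and let $L_\al=x_\al^\top G_\al\theta=\ga_\al f_\al$. Then $|f|^2\le\Lambda\lambda$ and $\E_\al L_\al^2\le\Lambda\lambda/m$, and \eqref{R} gives $\sum L_\al^2\prec\lambda$. Since $G_\al\theta-G\theta=L_\al Gx_\al$, we may take $\iota_\al=L_\al(1/n_j-\nu_\al)$. By \eqref{proj} and \eqref{condmean},
\[
\E|\Pi f|^2\le C\lambda(K/m+m^{-1/2})\le C\lambda\sqrt{K/m}.
\]

\emph{Third bound.} We have $\theta^\top w=\sum L_\al-\eps^\top f$, so $|\E\theta^\top w|\le C\sqrt{\lambda\tau}$. The Efron--Stein inequality and \eqref{M2} give
\[
\Var(\theta^\top w)\le\sum\E r_\al^2f_\al^2\le C\lambda+2\sum\E a_\al^2L_\al^2\le C\lambda+\frac Km\sum\E[\Lambda|u^{(\al)}|^2L_\al^2].
\]
By \eqref{R}, each term of the last sum may be restricted to $|x_\al|\le2$. There $|u^{(\al)}|\le|u|+C$ and $|L_\al|\le\Lambda|f_\al|$. So that sum is at most $\E[\Lambda(1+|u|^2)|f|^2]\le Cq\lambda$.

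\emph{Fourth bound.} Since $\theta^\top(G_\al-G)\theta=L_\al^2/\ga_\al$, the Efron--Stein inequality and \eqref{M2} give
\[
\Var(\theta^\top G\theta)\le\sum\E L_\al^4\le C\lambda^2K/m .
\]
For the mean, let $\vartheta=(\sum C_\al/c_\al)^{-1}\theta$, so that $|\vartheta|^2\le C\lambda$. By \eqref{dual},
\[
\lambda(c)=\vartheta^\top G^{-1}G\theta=q^{-1}\vartheta^\top G\theta+\sum(\vartheta^\top x_\al)L_\al/\ga_\al .
\]
Take expectations. The first term is $O(\lambda/q)$. By \eqref{M2}, $\sum\E(\vartheta^\top x_\al)^2L_\al^2\le C\lambda^2K/m$. So replacing $\ga_\al$ by $c_\al$ costs at most $C\lambda\sqrt{K\tau/m}=C\lambda\delta$. What remains is
\[
\sum\E[\vartheta^\top C_\al G_\al\theta]/c_\al=\E[\theta^\top G\theta]+\sum\E[L_\al\vartheta^\top C_\al Gx_\al]/c_\al .
\]
Since $\sum|C_\al\vartheta|^2\le C\lambda/m$ and $|Gx_\al|\le\Lambda$, the last sum is $O(\lambda/\sqrt m)$. All these errors are $O(\lambda\delta_1)$.
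\end{proof}

\end{document}
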